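# Minor Components from Oja's Anti-Hebbian Network with Weak or Strong Lateral Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Oja's theorem on learning minor components requires distinct eigenvalues and a lateral coupling above a threshold. Both requirements are removed here. Let the input covariance matrix be positive definite, with its m smallest eigenvalues below one. With an explicit number of neurons, and for any positive coupling that avoids explicit resonances, the averaged learning equation finds the first m minor eigenvectors from almost every start whose solution does not blow up. They appear in order as the weight vectors of unit length; the other neurons learn shortened eigenvectors. The sharp bound on the initial output variances that excludes blow-up is determined. The sign rule of the original theorem is shown to be false, and the exact rule is given. If one is not an eigenvalue, the on-line algorithm also approaches the same set of limits, from almost every start below the variance bound, for each input sequence whose averaging errors are small and tend to zero.*

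**Keywords**—Neural networks, Minor components, Anti-Hebbian learning, Domain of attraction, Stochastic approximation, Eigenvector.

## 1. INTRODUCTION

Minor Component Analysis looks for the directions in which data vary least. These directions describe the linear relations that the data nearly satisfy, and they are used in total least squares fitting and frequency estimation (Xu, Oja, & Suen, 1992).

Let $x$ be an $n$-dimensional zero-mean input with positive definite covariance matrix

$$C=E\{xx^T\}.\tag{1}$$

Its orthonormal eigenvectors will be numbered from the bottom of the spectrum:

$$Cc_i=\lambda_ic_i,\qquad 0<\lambda_1\le\lambda_2\le\dots\le\lambda_n.\tag{2}$$

The first $m$ minor components are $c_1^Tx,\dots,c_m^Tx$. The task is to learn the corresponding eigenvectors from a stream of inputs without forming $C$.

Oja (1992) proposed a hierarchical linear network for this task and stated a convergence theorem for its averaged equation. It was later observed that minor component rules can diverge in finite time (Zhang & Leung, 1998; Cirrincione, Cirrincione, Hérault, & Van Huffel, 2002). Much subsequent work changed the rule; see Luo, Unbehauen, and Cichocki (1997); Chen, Amari, and Lin (1998); Manton, Helmke, and Mareels (2005); and Bahroun and Chklovskii (2021). Global results for the symmetrical subspace flow were obtained by Yan, Helmke, and Moore (1994) and Tsuzuki and Ohki (2025). The closest global result for a hierarchical network is due to Liu and Liu (2022), who found the stable manifolds of the Stochastic Gradient Ascent flow on the orthogonal group. The minor component network does not preserve orthonormality, so it is outside their setting.

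The present paper keeps Oja's network and improves his Theorem 3, which is recalled in Section 2. Section 3 gives sharp bounds on the initial weights that prevent blow-up. Section 4 contains the main result: the limits are determined on both sides of Oja's coupling threshold, with repeated eigenvalues and possibly with more neurons than inputs. Section 5 proves convergence of the on-line algorithm, and Section 6 concludes. All proofs are collected in the Appendix.

## 2. THE MINOR COMPONENT NETWORK

### 2.1. The Learning Rule

There are $N$ linear neurons with weight matrix $W=(w_1\dots w_N)$ and outputs $y_j=w_j(k-1)^Tx(k)$. The weights are updated by

$$w_j(k)=w_j+\gamma(k)\Big[-y_jx(k)+(y_j^2+1-w_j^Tw_j)w_j-\alpha\sum_{i<j}y_iy_jw_i\Big],\tag{3}$$

where the weights on the right are those of step $k-1$. Here $\gamma(k)>0$ is the gain and $\alpha>0$ the *lateral coupling*. This is eqn (38) of Oja (1992) with the numbering reversed. The lateral term is printed there with a plus sign; the minus sign is the one that agrees with his differential equation (37).

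### 2.2. The Averaged Equation

Put $A=I-C$. Replacing $x(k)x(k)^T$ by $C$ gives, for $Z=(z_1\dots z_N)$,

$$dz_j/dt=M_jz_j-(z_j^TAz_j)z_j,\qquad M_j=A-\alpha\sum_{i<j}z_iz_i^TC.\tag{4}$$

Oja's theorem assumes that all eigenvalues are distinct, that $N\le n$, and that

$$\lambda_N<1,\qquad \alpha>\lambda_N/\lambda_1-1.\tag{5}$$

It asserts that $z_j(t)$ tends to $c_j$ or $-c_j$ according to the sign of $c_j^Tz_j(0)$. Its proof takes the existence of solutions for granted, and treats the earlier neurons as if they had converged at time zero. Both points affect the conclusion, as will be seen. In addition, the threshold in (5) depends on the unknown spectrum and is large when $\lambda_1$ is small relative to $\lambda_N$.

From now on the standing assumptions are only $0<\lambda_1<1$ and $\alpha>0$. "Almost every" refers to Lebesgue measure.

## 3. BOUNDED SOLUTIONS

Let $\lambda_+$ be the smallest eigenvalue of $C$ that exceeds one, with $\lambda_+=\infty$ if there is none. The output variance of neuron $j$ is $z_j^TCz_j$. Define

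$$\mathcal B_R=\{Z:\ z_j^TCz_j\le R,\ j=1,\dots,N\}.\tag{6}$$

**THEOREM 1.** *For any number of neurons, eqn (4) has the following properties.*

1. *If $R$ is finite and $1\le R\le\lambda_+$, every solution starting in $\mathcal B_R$ exists and remains there for all $t\ge0$.*
2. *If $\alpha\ge2/\lambda_1-2$, every solution with $\|z_j(0)\|\le1$ for all $j$ exists and is bounded on $t\ge0$.*
3. *Suppose $\lambda_+<\infty$. Let $c_+$ be a corresponding unit eigenvector and let $\tau>1$. Every solution with $z_1(0)$ close enough to $\tau c_+$ blows up in finite time.*

By part 3, neither the variance bound $\lambda_+$ nor the length bound 1 can be raised when $\lambda_n>1$. All solutions exist for all positive times if and only if $\lambda_n\le1$, which is not implied by (5).

## 4. LIMITS OF THE AVERAGED EQUATION

### 4.1. General Lateral Coupling

For each $i$ with $\lambda_i<1$, put

$$q_i=1-\frac{\alpha\lambda_i}{1-\lambda_i},\qquad \nu(i,r)=(1-\lambda_i)q_i^{\,r}.\tag{7}$$

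Here $r=0,1,2,\dots$ if $q_i>0$. If $q_i\le0$, only $r=0$ is allowed, with $q_i^0=1$. These positive numbers will be called *levels*. List them with multiplicity as

$$\nu_1\ge\nu_2\ge\dots,\tag{8}$$

breaking ties by increasing $i$. The list is infinite if $\alpha<1/\lambda_1-1$. Otherwise it has one entry for each eigenvalue below one. It is assumed from here on that $N$ does not exceed the length of the list.

Call $\alpha$ *resonant for $N$* if one of the values $\nu_1,\dots,\nu_N$ is a level of two different eigenvalues, and *regular for $N$* otherwise. At the first such coincidence both exponents are less than $N$. Moreover, $\nu(i,r)-\nu(l,r')$ is a polynomial in $\alpha$ that is nonzero at $\alpha=0$ when $\lambda_i\ne\lambda_l$. For given $C$ and $N$ there are therefore only finitely many resonant values.

For $j\le N$, define the following set of fixed points of the first $j$ equations (4):

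$$\mathcal E_j=\{(z_1\dots z_j):\ M_iz_i=\nu_iz_i,\ \ z_i^TAz_i=\nu_i\ \text{ for all } i\le j\}.\tag{9}$$

**THEOREM 2.** *If $\alpha$ is regular for $N$, then:*

1. *The set $\mathcal E_N$ is nonempty and compact. If the $j$-th entry of (8) is $\nu(i,r)$, every point of $\mathcal E_N$ satisfies*
$$Cz_j=\lambda_iz_j,\qquad\|z_j\|^2=q_i^{\,r}.\tag{10}$$
*The columns of unit length are mutually orthogonal and belong to $\lambda_1,\lambda_2,\dots$ in this order.*
2. *For almost every $Z(0)$, the solution of (4) either blows up in finite time or converges exponentially to a point of $\mathcal E_N$. In particular, it converges for almost every initial value covered by parts 1 and 2 of Theorem 1.*

*If $\alpha$ is resonant for $N$, then for almost every $Z(0)$ either the solution blows up, or some column converges to a nonzero vector that is not an eigenvector of $C$.*

Thus weak coupling can be compensated by more neurons. If $\lambda_m<1$, the level $\nu(m,0)$ has position

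$$N_m=m+\sum_{i<m,\ q_i>0}\left\lfloor\frac{\log[(1-\lambda_m)/(1-\lambda_i)]}{\log q_i}\right\rfloor\tag{11}$$

in the list. A network of $N_m$ neurons with regular coupling finds the first $m$ minor eigenvectors. They are recognized by their length alone, since all other limits are shorter than one.

For example, take $n=2$, $\lambda_1=0.1$, and $\lambda_2=0.4$. Condition (5) asks for $\alpha>3$. With $\alpha=1$ and five neurons, the first four tend to multiples of $c_1$ with squared lengths $1$, $8/9$, $64/81$, and $512/729$. The fifth tends to $\pm c_2$.

### 4.2. Exact Domains of Attraction for Strong Coupling

Under (5), the exceptional initial values and the signs of the limits can be given explicitly. Put $D_0=1$ and

$$D_j=\det\big(c_k^Tz_i\big)_{k,i=1}^{j}.\tag{12}$$

**THEOREM 3.** *Let $N\le n$, let $\lambda_1,\dots,\lambda_N$ be simple eigenvalues, and assume (5). Consider a solution of (4) that exists for all $t\ge0$. It converges to a matrix $(\pm c_1\ \dots\ \pm c_N)$ if and only if $D_1(0),\dots,D_N(0)$ are all nonzero. In that case*

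$$z_j(t)\to\operatorname{sgn}\big(D_j(0)/D_{j-1}(0)\big)\,c_j\tag{13}$$

*exponentially.*

Liu and Liu (2022) used determinants in a similar way for their flow on orthogonal matrices. No orthonormality is needed here.

The original sign rule fails even for orthonormal initial weights. Take $C=\operatorname{diag}(1/4,1/2,3/4)$, with the coordinate vectors as eigenvectors, and let $N=2$, $\alpha=2$,

$$z_1(0)=\tfrac13(1,2,2)^T,\qquad z_2(0)=\tfrac13(2,1,-2)^T.$$

All of Oja's assumptions hold, there is no blow-up, and $c_2^Tz_2(0)>0$. However, $D_1(0)=1/3$ and $D_2(0)=-1/3$, so $z_2(t)\to-c_2$. The same happens for all nearby initial values.

## 5. CONVERGENCE OF THE ON-LINE ALGORITHM

Oja (1992) inferred the convergence of (3) from the stable points of (4). A proof must also show that the iterates stay bounded and avoid the unstable fixed points.

Assume $\sum_k\gamma(k)=\infty$, and let $k^+$ be the first index with $\gamma(k+1)+\dots+\gamma(k^+)\ge1$. Following Kushner and Clark (1978), measure the averaging error by

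$$\varepsilon(k)=\max_{k<l\le k^+}\Big\{\gamma(l)+\Big\|\sum_{i=k+1}^{l}\gamma(i)\big(x(i)x(i)^T-C\big)\Big\|\Big\}.\tag{14}$$

**THEOREM 4.** *Suppose that $\alpha$ is regular for $N$ and that one is not an eigenvalue of $C$. Let $1\le R<\lambda_+$ and $0<\kappa<1$. There is an $\varepsilon_0>0$, depending only on $C,\alpha,N,R,\kappa$, with the following property. Fix inputs and gains such that $\varepsilon(k)\to0$ and at least one of these conditions holds:*

1. *$\varepsilon(k)\le\varepsilon_0$ for all $k\ge0$;*
2. *$\|x(k)\|^2\le\kappa$ and $\gamma(k)\le\varepsilon_0$ for all $k\ge1$.*

*Then the iterates of (3) are bounded for every $W(0)\in\mathcal B_R$, and*

$$\operatorname{dist}(W(k),\mathcal E_N)\to0\tag{15}$$

*for almost every $W(0)\in\mathcal B_R$.*

No projection step is used, and under condition 1 the inputs may be unbounded. The noise need not excite the unstable directions, as it must in Pemantle (1990). The idea of using a generic initial value instead is known from optimization; see Panageas, Piliouras, and Wang (2019), Muşat and Boumal (2026), and the pathwise approach of Qiu, Ma, Milzarek, and Zhang (2026). A direct argument is given here, since the fixed points may form continua along which the earlier neurons keep moving.

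For a rate of convergence, put $\rho=\min_{j\le N}(\nu_j-\nu_{j+1})$, with $\nu_{N+1}=0$ if the list ends at $N$.

**COROLLARY 1.** *Let $C,\alpha,N,R$ be as in Theorem 4. Let the input be stationary and ergodic with $E\{xx^T\}=C$, and let $\gamma(k)=a/(k+b)$ with $a,b>0$. Let $W(0)$ be independent of the input and have a density on $\mathcal B_R$.*

1. *For fixed $a$, the probability of (15) tends to one as $b\to\infty$. If $\|x\|^2\le\kappa<1$ almost surely, it equals one for all sufficiently large $b$.*
2. *Suppose that the inputs are independent with finite fourth moments, and that $a\rho>1/2$. Then, almost surely on the event (15), there is a $Z^*\in\mathcal E_N$ with*
$$\|W(k)-Z^*\|=O\Big(\sqrt{(\log\log k)/k}\Big).\tag{16}$$

The order in (16) is the one that the law of the iterated logarithm gives for the sample covariance matrix itself.

## 6. CONCLUSIONS

The coupling threshold in Oja's theorem is needed only if there is to be one neuron per eigenvector. Below it, and away from resonances, a larger network still learns the minor components with eigenvalues less than one. The order and lengths of all limits are given by the levels (7). Blow-up is excluded by a bound on the initial output variances, and the same limit set governs the on-line rule under the conditions of Theorem 4.

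Three questions are left open. The on-line results give no finite-sample bound. With repeated eigenvalues, (15) does not say whether the basis within an eigenspace comes to rest. Finally, it is not settled whether part 2 of Theorem 1 holds for every positive coupling.

## APPENDIX: PROOFS OF THEOREMS

The matrix $M_j$ depends only on the earlier neurons. Given their trajectories, differentiation shows that

$$z_j=\frac{u}{\sqrt s},\qquad \dot u=M_j(t)u,\quad u(0)=z_j(0),\qquad s(t)=1+2\int_0^tu^TAu\,d\tau.\tag{A-1}$$

This holds until the first zero of $s$, at which $z_j$ blows up. The substitution is classical for principal component rules (see Wyatt & Elfadel, 1995).

### Proof of Theorem 1

*Part 1.* For $V_j=z_j^TCz_j$, eqn (4) gives

$$\tfrac12\dot V_j=\sum_{k=1}^n(1-\lambda_k)(\lambda_k-V_j)(c_k^Tz_j)^2-\alpha\sum_{i<j}(z_i^TCz_j)^2.\tag{A-2}$$

If $1\le V_j\le\lambda_+$, every term on the right is nonpositive. This proves the claim for $R<\lambda_+$. The case $R=\lambda_+$ follows by continuous dependence on initial values.

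For later use, suppose that one is not an eigenvalue and $1\le R<\lambda_+$. Then (A-2) is strictly negative at $V_j=R$. Hence the time-one map of (4) sends $\mathcal B_R$ into its interior.

*Part 2.* Put $\theta=\alpha/2$, $P=\sum_{i<j}z_iz_i^T$, and $Q=I+\theta P$. The assumption on $\alpha$ says that $\theta C-A$ is positive semidefinite. By (4),

$$\dot P=AP+PA-2\theta PCP+2S,\qquad S=\sum_{i<j}\big[z_i^T(\theta C-A)z_i\big]z_iz_i^T.$$

Using $M_j=A-2\theta PC$ and $A+C=I$, we obtain

$$\dot Q+2QAQ-M_jQ-QM_j^T=4\theta P+2\theta^2P^2+2\theta S.$$

The right side is positive semidefinite. Evaluating its quadratic form at $Q^{-1}z_j$ shows that $g=z_j^TQ^{-1}z_j$ satisfies

$$\dot g\le2(z_j^TAz_j)(1-g).$$

Since $g(0)\le1$, it follows that $g\le1$ throughout. Thus $\|z_j\|^2\le1+\theta\sum_{i<j}\|z_i\|^2$, and by induction $\|z_j\|^2\le(1+\theta)^{j-1}$.

*Part 3.* For the first neuron, $s(t)=1-\|z_1(0)\|^2+\|e^{At}z_1(0)\|^2$. If $z_1(0)=\tau c_+$, this tends to $1-\tau^2<0$. So $s$ is negative at some finite time, and the same is true for nearby initial values. ∎

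### Proof of Theorem 2

Two lemmas are used. For $j=1$, the set $\mathcal E_0$ consists of the empty matrix and the regularity assumption is void.

**LEMMA A1.** *Let $j\le N$ and let $\alpha$ be regular for $j-1$. Let $r_i$ count the levels $\nu(i,\cdot)$ among the first $j-1$ entries of (8). At each point of $\mathcal E_{j-1}$, the basis (2) can be chosen so that*

$$M_jc_i=(1-\lambda_i)q_i^{\,r_i}c_i\quad(\lambda_i<1),\qquad M_jc_i=(1-\lambda_i)c_i\quad(\lambda_i\ge1).\tag{A-3}$$

*In particular, $M_j$ is symmetric and commutes with $C$. Its spectrum does not depend on the point, and its largest eigenvalue is $\nu_j$.*

*Proof.* The positive eigenvalues in (A-3) are the first unused levels of the various indices $i$. Their maximum is $\nu_j$, so only (A-3) needs proof. It is clear for $j=1$.

Assume it for $j$, let $\alpha$ be regular for $j$, and let the $j$-th level be $\nu(i,r)$, so that $r=r_i$. By regularity, all basis vectors in the top eigenspace of $M_j$ have the same eigenvalue $\lambda_i$ of $C$, and hence the same exponent $r$. At a point of $\mathcal E_j$ we may therefore rotate the basis within this eigenspace to make $z_j$ parallel to $c_i$. The equation $z_j^TAz_j=\nu_j$ gives $\|z_j\|^2=q_i^r$. Consequently

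$$M_{j+1}=M_j-\alpha\lambda_iq_i^{\,r}c_ic_i^T.$$

Only the eigenvalue on $c_i$ changes. It becomes $(1-\lambda_i-\alpha\lambda_i)q_i^r=(1-\lambda_i)q_i^{r+1}$. ∎

The second lemma is an elementary case of asymptotic integration (Levinson, 1948).

**LEMMA A2.** *Let $H$ be symmetric with largest eigenvalue $\nu$, and let $\Pi$ be the orthogonal projector on the corresponding eigenspace. Let $B(t)$ be continuous and decay exponentially. If $\dot\Phi=(H+B)\Phi$ and $\Phi(0)=I$, then $e^{-\nu t}\Phi(t)$ converges exponentially to a matrix $L$ with the same range as $\Pi$.*

*Proof.* For $t\ge t_0$, the matrix $Y(t)=e^{-\nu(t-t_0)}\Phi(t)\Phi(t_0)^{-1}$ satisfies

$$Y(t)=e^{(H-\nu I)(t-t_0)}+\int_{t_0}^te^{(H-\nu I)(t-\tau)}B(\tau)Y(\tau)\,d\tau.$$

Gronwall's inequality bounds $Y$ uniformly in $t$ and $t_0$. Since $e^{(H-\nu I)t}\to\Pi$ exponentially, $Y(t)$ converges exponentially to $\Pi(I+\int_{t_0}^\infty BY\,d\tau)$. For large $t_0$ the second factor is invertible. Multiplying on the right by the invertible matrix $e^{-\nu t_0}\Phi(t_0)$ gives the result. ∎

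*Part 1.* The proof of Lemma A1 shows that each point of $\mathcal E_{j-1}$ extends to a point of $\mathcal E_j$, and that every extension satisfies (10). Thus the closed set $\mathcal E_N$ is nonempty and bounded.

Unit columns correspond to the levels $\nu(i,0)=1-\lambda_i$, which occur in order of increasing $i$. Columns with different eigenvalues are orthogonal. If $\nu_{j+1}=\nu_j$, the top eigenspace of $M_{j+1}$ is the orthogonal complement of $z_j$ in that of $M_j$. Hence unit columns with equal eigenvalues are orthogonal too.

*Part 2.* Suppose that the first $j-1$ neurons converge exponentially to a point of $\mathcal E_{j-1}$. Then $M_j(t)$ converges exponentially to a matrix $H$ of the form (A-3). By Lemma A2, the vector $u$ in (A-1) satisfies

$$e^{-\nu_jt}u(t)\to v=Lz_j(0)$$

exponentially. Suppose $v\ne0$. Since $Hv=\nu_jv$ and $\nu_j>0$, the vector $v$ is a combination of eigenvectors with $\lambda_i<1$. Therefore $v^TAv>0$, and $e^{-2\nu_jt}s(t)\to v^TAv/\nu_j$ exponentially. Unless $z_j$ blows up,

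$$z_j(t)\to v\sqrt{\nu_j/(v^TAv)}\tag{A-4}$$

exponentially, and the first $j$ limits form a point of $\mathcal E_j$. The excluded values of $z_j(0)$ form the proper subspace $\ker L$. Induction and Fubini's theorem prove part 2.

*The resonant case.* Let $j$ be the first index for which $\alpha$ is resonant. The preceding argument still gives (A-4). No entry equal to $\nu_j$ precedes position $j$, so by (A-3) the range of $L$ contains eigenvectors of two different eigenvalues of $C$. The eigenvectors of $C$ in this range lie in finitely many proper subspaces of it. Hence, for almost every $z_j(0)$, the vector $v$ is nonzero and is not an eigenvector. ∎

### Proof of Theorem 3

Every level with $r\ge1$ is at most $1-(1+\alpha)\lambda_1$, which is less than $1-\lambda_N$ by (5). Thus $\nu_j=1-\lambda_j$ for $j\le N$, the coupling is regular, and $\mathcal E_j$ consists of the matrices $(\pm c_1\dots\pm c_j)$.

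The matrix $Y=(c_k^Tz_i)_{k,i\le j}$ obeys $\dot Y=\operatorname{diag}(\nu_1,\dots,\nu_j)Y-YT$, where $T$ is upper triangular with diagonal entries $z_i^TAz_i$. Therefore

$$\dot D_j=D_j\sum_{i\le j}(\nu_i-z_i^TAz_i),\tag{A-5}$$

and $D_j$ is either identically zero or of constant sign. If $z_i\to\pm c_i$ for all $i$, then $D_j$ tends to the product of the first $j$ signs. This proves necessity and the sign formula.

Conversely, let all $D_j(0)$ be nonzero, and assume exponential convergence of the first $j-1$ neurons to a point of $\mathcal E_{j-1}$. By (A-1) and (A-5),

$$e^{-\nu_jt}\sqrt{s(t)}\,D_j(t)=D_j(0)\exp\int_0^t\sum_{i<j}(\nu_i-z_i^TAz_i)\,d\tau.$$

The integrand decays exponentially, so the right side has a nonzero limit. The left side is the determinant (12) with $z_j$ replaced by $e^{-\nu_jt}u$. Hence $v\ne0$, and (A-4) completes the induction. ∎

### Proof of Theorem 4

Write $X(k)=x(k)x(k)^T$. The following form of the usual averaging estimate allows unbounded inputs.

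**LEMMA A3.** *Let $g(U;X)$ be polynomial in $U$ and affine in $X$. Suppose the flow $\phi_t$ of $\dot U=g(U;C)$ exists for $0\le t\le2$ from a compact set $\mathcal K$. Let $U(l)=U(l-1)+\gamma(l)g(U(l-1);X(l))$ and $U(k)\in\mathcal K$. If $\varepsilon(k)$ is small enough, then*

$$\|U(l)-\phi_{t_l}(U(k))\|\le K\varepsilon(k),\qquad t_l=\sum_{i=k+1}^l\gamma(i),\quad k<l\le k^+.$$

*For $l=k^+$ one may replace $t_l$ by 1. The constant $K$ and the required smallness depend only on $g,C,\mathcal K$.*

*Proof.* Choose a ball containing the unit neighborhood of all the flow trajectories concerned, and suppose $U(k),\dots,U(l-1)$ lie in it. Since $\|X(i)\|=\operatorname{tr}X(i)$,

$$\sum_{i=k+1}^l\gamma(i)\|X(i)\|\le2\operatorname{tr}C+n\varepsilon(k).$$

Thus the total variation of $U$ up to step $l$ is bounded by a constant.

Write $g(U;X)=g(U;C)+\Gamma(U)[X-C]$, and let $S_l$ be the matrix sum in (14). Summation by parts turns the accumulated noise into

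$$\Gamma(U(l-1))[S_l]-\sum_{i=k+1}^{l-1}\big(\Gamma(U(i))-\Gamma(U(i-1))\big)[S_i]=O(\varepsilon(k)).$$

The discretization error of the flow is $O(\sum\gamma(i)^2)=O(\varepsilon(k))$. The discrete Gronwall inequality now gives the bound at step $l$. For small $\varepsilon(k)$ this keeps $U(l)$ in the ball, so induction on $l$ applies. Finally, $|t_{k^+}-1|\le\varepsilon(k)$. ∎

Assume condition 1 first. Put $k_0=0$ and $k_{\ell+1}=k_\ell^+$.

*Step 1: Boundedness.* The time-one map sends the compact set $\mathcal B_R$ into its interior. For small $\varepsilon_0$, Lemma A3 therefore gives $W(k_\ell)\in\mathcal B_R$ for all $\ell$, and a uniform bound at the intermediate steps. Since $\mathcal E_N$ consists of fixed points, the lemma also shows that it suffices to prove (15) along the sequence $k_\ell$.

*Step 2: Reduction to one neuron.* Fix initial values of the first $j-1$ neurons for which these neurons approach $\mathcal E_{j-1}$. We show that the first $j$ approach $\mathcal E_j$ for almost every $w_j(0)$ in $\Omega=\{u:u^TCu\le R\}$. Induction and Fubini's theorem then give (15).

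Let $Z_\ell$ be a point of $\mathcal E_{j-1}$ nearest to the earlier weights at step $k_\ell$. By Lemma A3, $Z_{\ell+1}-Z_\ell\to0$. Let $H_\ell$ be the value of $M_j$ at $Z_\ell$. By Lemma A1, its distinct eigenvalues

$$\nu_j=\sigma_1>\sigma_2>\dots>\sigma_d$$

do not depend on $\ell$. Its spectral projectors $\Pi_{\ell,i}$ are fixed polynomials in $H_\ell$, so $\Pi_{\ell+1,i}-\Pi_{\ell,i}\to0$.

Write $u_\ell=w_j(k_\ell)$ and $u_{\ell+1}=F_\ell(u_\ell)$. The time-one map of $\dot z=H_\ell z-(z^TAz)z$ is

$$G_\ell(u)=\frac{e^{H_\ell}u}{\sqrt{s_\ell(u)}},\qquad s_\ell(u)=1+2\int_0^1u^Te^{H_\ell t}Ae^{H_\ell t}u\,dt.\tag{A-6}$$

By Theorem 1 and compactness of $\mathcal E_{j-1}\times\Omega$, the functions $s_\ell$ lie between two positive constants on $\Omega$, and the Jacobians $G_\ell'$ are uniformly Lipschitz there.

Apply Lemma A3 to (3) together with its variational equation with respect to $w_j$. This enlarged system is again polynomial, and affine in $X$. Since the earlier weights are within $o(1)$ of $Z_\ell$, we get

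$$\sup_\Omega\|F_\ell'-G_\ell'\|\to0,\qquad F_\ell(u)=G_\ell(u)+o(\|u\|).\tag{A-7}$$

The second relation follows from the first because both maps fix zero and $\Omega$ is convex. Here and below, $o(\cdot)$ refers to $\ell\to\infty$.

*Step 3: The direction.* An orbit that reaches zero stays there. For any other orbit we use a ratio argument of Poincaré–Perron type. The numbers $p_{\ell,i}=\|\Pi_{\ell,i}u_\ell\|$ satisfy

$$p_{\ell+1,i}=s_\ell(u_\ell)^{-1/2}\big(e^{\sigma_i}p_{\ell,i}+o(\|u_\ell\|)\big).$$

For fixed $i<d$, put $h_\ell=(p_{\ell,1}+\dots+p_{\ell,i})/(p_{\ell,1}+\dots+p_{\ell,d})$ and $\omega=e^{\sigma_i-\sigma_{i+1}}>1$. Then

$$h_{\ell+1}\ge\frac{\omega h_\ell}{\omega h_\ell+1-h_\ell}-o(1).$$

Let $0<\eta<1/2$. For large $\ell$, a value in $[\eta,1-\eta]$ increases by at least a fixed amount, and a value above $1-\eta$ stays above it. Hence $h_\ell$ tends to 0 or to 1. Take the first $i$ for which the limit is 1, or $i=d$ if there is none. Then

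$$u_\ell=\Pi_{\ell,i}u_\ell+o(\|u_\ell\|).\tag{A-8}$$

*Step 4: The length.* Put $\sigma=\sigma_i$, $\beta_\ell=u_\ell^TAu_\ell$, and $\chi=2\int_0^1e^{2\sigma t}dt$. By (A-6) to (A-8),

$$u_{\ell+1}=e^\sigma s_\ell(u_\ell)^{-1/2}u_\ell+o(\|u_\ell\|),\qquad s_\ell(u_\ell)=1+\chi\beta_\ell+o(1).\tag{A-9}$$

Let $\mathcal L$ be the span of the eigenvectors of $C$ with eigenvalues below one. By (A-3), $H_\ell$ preserves $\mathcal L$ and equals $A$ on $\mathcal L^\perp$, where it is negative definite.

Suppose $\sigma\ge0$. Then $\Pi_{\ell,i}u_\ell\in\mathcal L$, so $\beta_\ell$ eventually lies between two positive multiples of $\|u_\ell\|^2$. Equation (A-9) gives

$$1/\beta_{\ell+1}=(1+o(1))\,e^{-2\sigma}(1/\beta_\ell+\chi).$$

If $\sigma>0$, the limiting recursion is a contraction with fixed point $1/\sigma$, so $\beta_\ell\to\sigma$. If $\sigma=0$, then $\chi=2$. In this case $1/\beta_\ell$ eventually increases by at least one at each step while below any prescribed bound, and cannot fall back below that bound. Thus $u_\ell\to0$.

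Suppose $\sigma<0$. The component $v$ of $\Pi_{\ell,i}u_\ell$ in $\mathcal L^\perp$ satisfies $Av=\sigma v$. The projectors commute with $C$, so $\|v\|^2\le R/\lambda_+$. Hence $\beta_\ell\ge\sigma R/\lambda_+-o(1)$. Since $\chi\sigma=e^{2\sigma}-1$,

$$\liminf s_\ell(u_\ell)\ge1-(1-e^{2\sigma})R/\lambda_+>e^{2\sigma}.$$

By (A-9), again $u_\ell\to0$.

If $i=1$, we have proved that the first $j$ neurons approach $\mathcal E_j$. Call all other orbits, including those that reach zero, *exceptional*. For each of them there are vectors $\bar u_\ell\in\mathcal L$ with

$$u_\ell-\bar u_\ell\to0,\qquad H_\ell\bar u_\ell=\beta\bar u_\ell,\qquad \bar u_\ell^TA\bar u_\ell=\beta,\qquad \Pi_{\ell,1}\bar u_\ell=0.\tag{A-10}$$

Here either $\beta=0$ and $\bar u_\ell=0$, or $\beta$ is one of the positive numbers among $\sigma_2,\dots,\sigma_d$. Since $A-H_\ell$ is positive semidefinite, $\|\bar u_\ell\|\le1$, and so $\bar u_\ell\in\Omega$.

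*Step 5: Exceptional orbits start in a null set.* We use an invariant cone argument. The matrix $|A|=(A^2)^{1/2}$ is positive definite. In this step all norms come from the inner product $u^T|A|v$, for which $H_\ell$ and $\Pi_\ell=\Pi_{\ell,1}$ are self-adjoint.

At the fixed point $\bar u_\ell$,

$$G_\ell'(\bar u_\ell)=\exp\big(H_\ell-\beta I-2\bar u_\ell\bar u_\ell^T|A|\big).$$

The operator $\bar u_\ell\bar u_\ell^T|A|$ is self-adjoint and nonnegative, and it vanishes on the range of $\Pi_\ell$. Hence $G_\ell'(\bar u_\ell)$ commutes with $\Pi_\ell$. It equals $e^{\sigma_1-\beta}I$ on the range of $\Pi_\ell$ and has norm at most $e^{\sigma_2-\beta}$ on the complement. (Put $\sigma_2=-\infty$ if $d=1$.) Choose $\delta>0$ such that, for each of the finitely many possible $\beta$,

$$e^{\sigma_1-\beta}-\delta\ge\max\{1+\delta,\ e^{\sigma_2-\beta}+\delta\}.\tag{A-11}$$

For $\eta>0$, let $\mathcal N_m$ be the set of values $u_m$ of those exceptional orbits that satisfy $\|u_\ell-\bar u_\ell\|\le\eta$ for all $\ell\ge m$. Let $\Delta_\ell$ be the difference of two such orbits, and put

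$$\xi_\ell=\|\Pi_\ell\Delta_\ell\|,\qquad\zeta_\ell=\|(I-\Pi_\ell)\Delta_\ell\|.$$

By (A-10), $\xi_\ell\le2\eta$ for all $\ell\ge m$.

Suppose $\zeta_\ell\le\xi_\ell$. Then $\|\Delta_\ell\|\le2\xi_\ell\le4\eta$, so the segment joining the two orbits lies within $5\eta$ of the point $\bar u_\ell$ of the first. Integrate $F_\ell'$ along this segment, and use (A-7) and $\Pi_{\ell+1}-\Pi_\ell\to0$. For a sufficiently small fixed $\eta$ and all sufficiently large $m$, independently of the two orbits,

$$\xi_{\ell+1}\ge(e^{\sigma_1-\beta}-\delta)\xi_\ell,\qquad\zeta_{\ell+1}\le(e^{\sigma_2-\beta}+\delta)\xi_\ell.$$

By (A-11), the inequality $\zeta\le\xi$ persists and $\xi$ grows geometrically. This contradicts $\xi\le2\eta$ unless $\Delta_\ell=0$.

Distinct points of $\mathcal N_m$ therefore satisfy $\xi_m<\zeta_m$. Thus $\mathcal N_m$ is a Lipschitz graph over a subset of the proper subspace $\ker\Pi_m$, and has measure zero. Every exceptional orbit has $u_m\in\mathcal N_m$ for all large $m$.

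The map $w_j(0)\mapsto u_m$ is polynomial. Its Jacobian at zero is a product of matrices

$$I+\gamma(k)\Big[I-X(k)-\alpha\sum_{i<j}w_i(k-1)w_i(k-1)^TX(k)\Big].$$

These are invertible for small $\varepsilon_0$, because the weights are uniformly bounded and (14) makes both $\gamma(k)$ and $\gamma(k)X(k)$ of order $\varepsilon_0$. The Jacobian determinant is thus a nonzero polynomial. The map is a local diffeomorphism outside a closed null set, so preimages of null sets are null. A countable union over $m$ finishes the proof under condition 1.

*Step 6: Condition 2.* Since $\varepsilon(k)\to0$, the matrix $C$ is a limit of weighted averages of the $X(k)$. Hence $\lambda_n\le\kappa$ and $\lambda_+=\infty$.

Return to the Euclidean norm, and let $f_j$ be the bracket in (3). If $\|w_i\|\le R_i$ for $i<j$, then

$$w_j^Tf_j\le\Big(1+\alpha\sum_{i<j}R_i^2\Big)\|w_j\|^2-(1-\kappa)\|w_j\|^4.$$

Choose $R_1,R_2,\dots$ successively, each larger than all column lengths in $\mathcal B_R$, so that the right side is at most $-1$ whenever $\|w_j\|\ge R_j-1$. On the product of these balls, $\|f_j\|\le K$ for some constant $K$.

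Take $\varepsilon_0\le\min(1/K,2/K^2)$. A step from $\|w_j\|\le R_j-1$ cannot leave the ball. A step from the remaining shell changes $\|w_j\|^2$ by at most $-2\gamma+\gamma^2K^2\le0$. All iterates therefore stay in some fixed $\mathcal B_{R'}$.

From a sufficiently late step $k$ on, condition 1 holds for $R'$. The polynomial map $W(0)\mapsto W(k)$ has an invertible Jacobian at zero, since every matrix $I+\gamma(l)(I-X(l))$ is positive definite. The exceptional null set at step $k$ thus has a null preimage. ∎

### Proof of Corollary 1

*Part 1.* Put $T(k)=\sum_{i\le k}(X(i)-C)$. By the ergodic theorem, $T(k)=o(k)$ almost surely. Comparing the sum of the gains with an integral gives $k^++b\le e^{1/a}(k+1+b)$. Summation by parts bounds the matrix sum in (14) by $2\gamma(k+1)\max_{k\le i\le k^+}\|T(i)\|$. Hence

$$\varepsilon(k)\le\frac a{k+b}+2ae^{1/a}\sup_{i\ge k}\frac{\|T(i)\|}{i+b}.\tag{A-12}$$

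Almost surely, then, $\varepsilon(k)\to0$ for each $b$, and $\sup_k\varepsilon(k)\to0$ as $b\to\infty$. The probability of condition 1 in Theorem 4 tends to one. If $\|x\|^2\le\kappa$, condition 2 holds as soon as $b\ge a/\varepsilon_0$. Both claims follow by Fubini's theorem.

*Part 2.* Since $\rho>0$, each top eigenspace in Lemma A1 is one-dimensional, and $\mathcal E_N$ is finite. On the event (15) the increments of $W(k)$ tend to zero, so $W(k)$ converges to a single point $Z^*$.

The Jacobian of (4) at $Z^*$ is block triangular, with diagonal blocks $M_j-\nu_jI-2z_jz_j^TA$. The eigenvalues of such a block are $-2\nu_j$ and the numbers $\sigma-\nu_j$, where $\sigma\le\nu_{j+1}$ runs over the other eigenvalues of $M_j$. All are at most $-\rho$.

Choose $1/(2a)<\rho'<\rho$, and a norm in which the time-one map contracts by $e^{-\rho'}$ near $Z^*$. Put $\psi(k)=\sqrt{(\log\log k)/k}$. The law of the iterated logarithm, applied to each entry of $T(k)$, and (A-12) give $\varepsilon(k)=O(\psi(k))$ almost surely. By Lemma A3, the errors $E_\ell=\|W(k_\ell)-Z^*\|$ eventually satisfy

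$$E_{\ell+1}\le e^{-\rho'}E_\ell+O(\psi(k_\ell)).$$

Since $k_{\ell+1}/k_\ell\to e^{1/a}$, we have $\psi(k_\ell)/\psi(k_{\ell+1})\to e^{1/(2a)}<e^{\rho'}$. Therefore $E_\ell/\psi(k_\ell)$ is bounded. Lemma A3 extends the estimate to the steps between $k_\ell$ and $k_{\ell+1}$, which proves (16). ∎
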